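\documentclass{siamltex}
\usepackage{amsmath,amssymb,bm}
\newcommand{\mx}[1]{{\bm #1}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Kh}{\widehat{\bm K}}
\newcommand{\dg}{\operatorname{diag}}
\newcommand{\trace}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\title{ACCURATE TRUNCATED SINGULAR VALUE DECOMPOSITIONS OF TWO-DIMENSIONAL BLURRING MATRICES AT NEARLY THE COST OF A KRONECKER APPROXIMATION}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a randomized algorithm for the truncated singular value decomposition of a matrix that blurs $n\times n$ images. The point-spread function is arbitrary, and the boundary conditions may be zero, periodic, reflexive or antireflective. The algorithm computes $k$ singular triplets in compressed form, with backward error $\eps$, in $\Ot(n^\omega+n^{\omega-1}k)$ bit operations. Here $\omega\le3$ is an admissible exponent for matrix multiplication, and $\Ot$ hides powers of $\log(n/\eps)$. No spectral gap or small Kronecker rank is assumed. Up to these logarithmic factors, the time and storage are no larger than those of the Kronecker approximation of Garvey, Meng and Nagy, even with $\omega=3$. The filtered solution alone costs $\Ot(n^\omega)$ for every $k$. We also show that finding all singular values to inverse polynomial accuracy in truly subcubic time in $n$ would give a truly subcubic algorithm for detecting $4$-cliques. The results are asymptotic, and the algorithm has not been implemented.
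\end{abstract}

\section{Introduction}\label{sec:intro}
A blurred and noisy image with $n\times n$ pixels is commonly modeled by
$$
\mx d=\mx K\mx x+\mx e,\qquad \mx K\in\mathbb R^{N\times N},\quad N=n^2,
$$
where $\mx K$ is determined by a point-spread function (PSF) and by boundary conditions. Since $\mx K$ is usually ill-conditioned, a standard estimate of $\mx x$ keeps only its $k$ leading singular triplets. This gives the truncated singular value decomposition (TSVD) solution
\begin{equation}\label{eq:tsvd}
\mx x_{\rm TSVD}=\mx V_k\mx\Sigma_k^{-1}\mx U_k^T\mx d .
\end{equation}
The decomposition is cheap when a fast transform diagonalizes $\mx K$, as for periodic boundary conditions, or for reflexive ones with a doubly symmetric PSF \cite{NCT}. It costs $O(n^3)$ when the PSF is separable, because $\mx K$ is then one Kronecker product. In other cases a classical dense SVD costs $O(n^6)$.

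Garvey, Meng and Nagy \cite{GMN} sought to keep the cost of the separable case for a general PSF. They write $\mx K$ as a sum of $r$ Kronecker products and compress it onto the $k$ leading singular vectors of the first term. This takes $O(n^3r+k^2r+k^3)$ operations and $O(n^2+k^2)$ storage. For a given $k$, however, the error is dictated by the PSF and cannot be prescribed. Krylov methods allow a prescribed error, but their iteration bounds grow polynomially with the reciprocal of that error or of a spectral gap.

We show that, up to logarithmic factors, no accuracy has to be given up. Let $\|\mx K\|\le1$. Let $\omega\in(2,3]$ be $3$, for classical matrix multiplication, or any number larger than the exponent of matrix multiplication. Write $\Ot$ for bounds that omit powers of $\log(n/\eps)$. Theorem~\ref{thm:main} gives the following costs in bit operations, with backward error $\eps$ and failure probability at most $1/n$.

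\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Output} & \textbf{Time} & \textbf{Size of output}\\ \hline
$k$ singular triplets, compressed & $\Ot(n^\omega+n^{\omega-1}k)$ & $\Ot(n^2+nk)$\\ \hline
$k$ singular triplets, written out & $\Ot(n^\omega+n^2k)$ & $\Ot(n^2k)$\\ \hline
The map $\mx d\mapsto\mx x_{\rm TSVD}$, any $k$ & $\Ot(n^\omega)$ & $\Ot(n^2)$\\ \hline
\end{tabular}
\end{center}

\noindent
Each output can be applied to a vector in time nearly linear in its size. Since $n^2k\le n^3+k^3$ and $nk\le n^2+k^2$, the first row fits the budget of \cite{GMN} up to logarithmic factors, already for $\omega=3$. The second row matches the size of its output when $k\ge n^{\omega-2}$. With $\omega=2.372$ \cite{ADV}, all $N$ singular values cost $\Ot(N^{1.69})$, which is less than the number of entries of $\mx K$.

The dependence on $k$ in the first row reflects a real difficulty. For zero boundary conditions and positive PSFs of full support, we show that $O(n)$ leading singular values encode the singular values of an arbitrary dense matrix of order about $n/3$. The full list of singular values encodes $4$-clique detection. Unless that problem has a truly subcubic algorithm, $k=n^a$ singular values need time $(nk)^{1-o(1)}$ for each fixed $1<a\le2$. This matches our upper bound if the exponent of matrix multiplication is $2$.

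Section~\ref{sec:decomp} collapses a Kronecker sum of any length into a bounded number of terms. Section~\ref{sec:method} uses this form to compute $n$ singular triplets at a time, each batch at nearly the cost of one $n\times n$ matrix product. Section~\ref{sec:hard} contains the reductions, and Section~\ref{sec:related} identifies the earlier ideas on which we build.

\section{Kronecker Sum Decomposition in the Sine Basis}\label{sec:decomp}
All norms are spectral unless marked otherwise. Let $n\ge2$, $0<\eps<1$ and $\Gamma=n/\eps$. A quantity is \emph{moderate} if its size is at most $\Gamma^{O(1)}$. It is computed to \emph{working accuracy} if its error is at most $\Gamma^{-c}$, where the constant $c$ may be prescribed arbitrarily. Input vectors are scaled to have norm at most one. We use fixed point numbers with $\Ot(1)$ bits, so a product of two matrices of order $\ell\le\Gamma^{O(1)}$ costs $\Ot(\ell^\omega)$ bit operations.

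Fix a constant $p$ and a partition of $\{1,\dots,n\}$ into at most $p$ intervals. An $n\times n$ matrix is \emph{admissible} if each of its blocks in this partition is a Toeplitz matrix plus a Hankel matrix. By a \emph{blurring matrix} we mean a matrix
\begin{equation}\label{eq:kron}
\mx K=\sum_{i=1}^r\mx A_i\otimes\mx B_i,\qquad r=O(n),
\end{equation}
whose factors are admissible and are each given by $O(n)$ moderate parameters.

This includes the usual models. Let $\psi(a,b)$, for $|a|,|b|<n$, be a PSF. Let $\mx E_a$ shift a signal of length $n$ by $a$ places, filling in missing values according to the boundary conditions. The blur is then
$$
\mx K=\sum_a\mx E_a\otimes\Big(\sum_b\psi(a,b)\mx E_b\Big).
$$
The matrices $\mx E_a$ are Toeplitz for zero and periodic conditions, and Toeplitz plus Hankel for reflexive conditions. For antireflective conditions \cite{Serra} they are admissible for the partition $\{1\},\{2,\dots,n-1\},\{n\}$.

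Let $\mx Q$ be the symmetric orthogonal sine transform, and define nodes $\tau_j$ and a Cauchy matrix $\mx C$ with zero diagonal by
$$
Q_{jl}=\sqrt{\frac2{n+1}}\sin\frac{jl\pi}{n+1},\qquad
\tau_j=2\cos\frac{j\pi}{n+1},\qquad
C_{jl}=\frac1{\tau_j-\tau_l}\quad(j\ne l).
$$
Distinct nodes differ by at least $4\sin^2(\pi/(2n+2))>n^{-2}$, so $\mx C$ is moderate. We work with
$$
\Kh=(\mx Q\otimes\mx Q)\mx K(\mx Q\otimes\mx Q).
$$
Passing a vector between the two bases costs $\Ot(n^2)$.

\begin{lemma}\label{lem:collapse}
There are at most $4p+1$ pairs $(\mx L_\mu,\mx R_\mu)$, depending only on the partition, such that every blurring matrix satisfies
\begin{equation}\label{eq:collapse}
\Kh=\sum_{\mu,\nu}(\mx L_\mu\otimes\mx L_\nu)\,\mx D_{\mu\nu}\,(\mx R_\mu\otimes\mx R_\nu)
\end{equation}
with diagonal matrices $\mx D_{\mu\nu}$. Each $\mx L_\mu$ and $\mx R_\mu$ is the identity or a product of $\mx C$ and a diagonal matrix. All these matrices are moderate and can be computed to working accuracy in $\Ot(n^\omega)$ operations.
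\end{lemma}

\begin{proof}
Let $\mx Y$ have ones next to the diagonal and zeros elsewhere, so that $\mx Q\mx Y\mx Q=\dg(\tau_j)$. For admissible $\mx A$, the entry
$$
(\mx Y\mx A-\mx A\mx Y)_{jl}=A_{j-1,l}+A_{j+1,l}-A_{j,l-1}-A_{j,l+1}
$$
vanishes unless $j$ or $l$ is an endpoint of an interval of the partition. Hence $\mx Y\mx A-\mx A\mx Y=\sum_b(\mx e_b\mx f_b^T+\mx g_b\mx e_b^T)$, where $b$ runs over at most $2p$ endpoints and $\mx e_b$ is a coordinate vector. Multiply by $\mx Q$ on both sides and divide entry $(j,l)$ by $\tau_j-\tau_l$. For some vector $\mx h$ we obtain
\begin{align}
\mx Q\mx A\mx Q=\dg(\mx h)&+\sum_b\big[\dg(\mx Q\mx e_b)\mx C\big]\dg(\mx Q\mx f_b)\nonumber\\
&+\sum_b\dg(\mx Q\mx g_b)\big[\mx C\dg(\mx Q\mx e_b)\big].\label{eq:oned}
\end{align}
The bracketed matrices do not depend on $\mx A$. We can therefore write
$$
\mx Q\mx A_i\mx Q=\sum_\mu\mx L_\mu\dg(\mx a_{i\mu})\mx R_\mu,\qquad
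\mx Q\mx B_i\mx Q=\sum_\nu\mx L_\nu\dg(\mx b_{i\nu})\mx R_\nu .
$$
This gives (\ref{eq:collapse}) with $\mx D_{\mu\nu}=\dg(\sum_i\mx a_{i\mu}\otimes\mx b_{i\nu})$.

The vectors $\mx f_b$ and $\mx g_b$ are read from the parameters of $\mx A$. To find $\mx h$, apply (\ref{eq:oned}) to the vector of ones. For all $2r$ factors together, this takes $O(n)$ fast convolutions and products of $\mx Q$ and $\mx C$ with $O(n)$ vectors, which we group into $O(1)$ matrix products. The entries of $\mx D_{\mu\nu}$ form one further product, of an $n\times r$ matrix and an $r\times n$ matrix.
\end{proof}

The number of terms in (\ref{eq:collapse}) does not depend on $r$. Moreover, its nondiagonal factors act along the rows or along the columns of the frequency grid $\{1,\dots,n\}^2$. We now turn this into a sparsity property.

A \emph{segment} is a nonempty set of consecutive points in one row or one column of the grid. An index set is \emph{placed} if each index is assigned a segment, and each grid point lies in the segments of only $\Ot(1)$ indices. The grid itself is placed by assigning to each point the segment consisting of that point. A matrix with placed row and column indices is \emph{local} if an entry can be nonzero only when the segments of its row and column meet. A local matrix has $\Ot(n^2)$ nonzero entries.

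\begin{lemma}\label{lem:local}
To working accuracy, $\Kh$ is a sum of $O(1)$ products of $O(1)$ real, moderate, local matrices. They can be computed in $\Ot(n^\omega)$ operations.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:collapse} and symmetry, it suffices to treat $\mx C\otimes\mx I$. Round the nodes to working accuracy. Bisect $[-2,2)$ into half-open cells through $O(\log n)$ levels, until the cells have length at most $n^{-2}/2$. Two cells of one level are neighbors if they are equal or adjacent. Call $(I,J)$ a far pair if $I$ and $J$ are not neighbors but their parents are. Every ordered pair of distinct nodes lies in exactly one far pair.

If $J$ has center $c$ and length $2w$, then for $x\in I$ and $y\in J$ we have $|y-c|\le w$ and $|x-c|\ge3w$. Therefore
$$
\Big|\frac1{x-y}-\sum_{q=0}^{\rho-1}\frac{w^q}{(x-c)^{q+1}}\Big(\frac{y-c}{w}\Big)^q\Big|\le\frac{3^{-\rho}}{|x-y|}.
$$
With $\rho=O(\log\Gamma)$ this gives $\mx C=\mx C_1\mx C_2^T$ to working accuracy. The two factors are moderate and have $\rho$ columns for each far pair whose cells both contain nodes.

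To such a column assign the interval of indices $j$ for which $\tau_j$ lies in the convex hull of $I\cup J$. The hull has at most four cells, so each $j$ lies in $O(\rho\log n)$ of these intervals. Repeating the assignment along each of the $n$ parallel grid lines makes $\mx C_1\otimes\mx I$ and $\mx C_2^T\otimes\mx I$ local.
\end{proof}

\section{Method}\label{sec:method}
Assume $\|\mx K\|\le1$ and put
$$
\mx H=\Kh^T\Kh+\mx\Delta,\qquad
\beta=\frac{\eps^4}{128},\qquad \gamma=\frac{\beta^2}{600\,nN^2}.
$$
Here $\mx\Delta$ is diagonal, with independent entries uniform on $[0,\beta]$. Only $\Ot(1)$ bits of each entry are ever generated. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $\mx H$, which lie in $[0,2]$. For a set $J$ of consecutive indices, let $\mx\Lambda_J$ and $\mx W_J$ hold the corresponding eigenvalues and orthonormal eigenvectors, and let $\mx\Pi_J=\mx W_J\mx W_J^T$.

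We divide the requested indices into windows $J$ of at most $n$ indices. For each window we do the following.
\begin{enumerate}
\item Locate the eigenvalues at its ends, and represent $\mx\Pi_J$ by $\Ot(1)$ factored resolvents of $\mx H$.
\item Compute the diagonal of $\mx\Pi_J$ and use it to sample a set $S$ of $O(n\log n)$ grid points.
\item Compute the submatrices $\mx\Pi_J[S,S]$ and $(\mx H\mx\Pi_J)[S,S]$.
\item From these find $\mx\Lambda_J$ and a small matrix $\mx X$ with $\mx W_J=\mx\Pi_J\mx I_S\mx X$, where $\mx I_S$ consists of the columns of the identity indexed by $S$.
\end{enumerate}
A full window has $n^3$ eigenvector entries. These steps never form them, which is why the cost can be below $n^3$.

We use three published results.
\begin{itemize}
\item[(F1)] \emph{Minami's estimate} \cite{Minami,CGK}. Add to a fixed real symmetric matrix of order $N$ a diagonal matrix with independent entries uniform on $[0,\beta]$. A fixed interval of length $w$ then contains two or more eigenvalues with probability at most $\frac12(\pi Nw/\beta)^2$.
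\item[(F2)] \emph{The matrix Chernoff bound} \cite{Tropp}. Suppose independent positive semidefinite matrices of order $d$ have norm at most $L$, and their expectations add up to $\mx I$. Their sum is $\succeq\frac12\mx I$ except with probability at most $d\,e^{-1/(8L)}$.
\item[(F3)] \emph{Dense diagonalization} \cite{BGKS,Shah}. Let $\mx G$ be Hermitian of order $\ell$, with $\|\mx G\|\le1$. With probability at least $1/2$, one can find $\mx O$ and a real diagonal $\mx D$ with $\|\mx G-\mx O\mx D\mx O^*\|\le\eta$ and $\|\mx O^*\mx O-\mx I\|\le\eta$ in $\ell^\omega\log^{O(1)}(\ell/\eta)$ bit operations. The output can be checked by multiplication, so repetition reduces the failure probability.
\end{itemize}

Any two points of $[0,2]$ at distance less than $\gamma$ lie in one of at most $3/\gamma$ fixed intervals of length $2\gamma$. By (F1),
\begin{equation}\label{eq:gap}
\lambda_j-\lambda_{j+1}\ge\gamma\qquad(1\le j<N)
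\end{equation}
except with probability at most $60N^2\gamma/\beta^2=1/(10n)$. Note that $1/\gamma$ is moderate.

\subsection{Time Complexity Analysis}\label{ssec:time}
We first collect what is needed about one resolvent.

\begin{lemma}\label{lem:resolvent}
Let $|z|$ and $1/|\operatorname{Im}z|$ be moderate, and let $S$ be a set of $\Ot(n)$ grid points. In $\Ot(n^\omega)$ operations one can compute, to working accuracy,
\begin{itemize}
\item[(i)] a representation of $(\mx H-z\mx I)^{-1}$ that has $\Ot(n^2)$ bits and can be applied to a vector in $\Ot(n^2)$ operations;
\item[(ii)] the diagonal of this matrix;
\item[(iii)] its principal submatrix on $S$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{A local system.} Replace $\Kh$ by the approximation of Lemma~\ref{lem:local}. The resolvent has norm at most $1/|\operatorname{Im}z|$, so it is unchanged to working accuracy. Now $\Kh^T\Kh$ is a sum of $O(1)$ products $\mx M_q\cdots\mx M_1$ of local matrices, with $q=O(1)$. For each product, add to the system $(\mx H-z\mx I)\mx y_0=\mx b$ new unknowns and equations $\mx y_j=\mx M_j\mx y_{j-1}$. The original equation becomes
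$$
(\mx\Delta-z\mx I)\mx y_0+\sum\mx y_q=\mx b,
$$
with one term for each product.

Place each equation like its unknown. The matrix $\mx M$ of the enlarged system is then local. Its block on the new unknowns is block unit triangular with $O(1)$ moderate blocks, and the Schur complement of this block is $\mx H-z\mx I$. Thus $\mx M^{-1}$ is moderate and contains the resolvent as a block. Set
$$
\mathcal M=\begin{bmatrix}0&\mx M\\ \mx M^*&0\end{bmatrix}+\mathrm i\delta\mx I,\qquad \mx Z=\mathcal M^{-1},
$$
and give the two copies of an index the same segment. The lower left block of $\mx Z$ differs from $\mx M^{-1}$ by at most $\delta\|\mx M^{-1}\|^2$, so a moderate $1/\delta$ gives working accuracy. Every principal submatrix of $\mathcal M$ is Hermitian plus $\mathrm i\delta\mx I$, and therefore has an inverse of norm at most $1/\delta$.

\emph{Elimination.} Embed the grid in a square whose side is a power of two less than $2n$. Divide it recursively into four boxes, down to single points. For a box $B$ define three sets of indices:
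\begin{itemize}
\item $I_B$ contains those whose segments lie in $B$;
\item $O_B$ contains those whose segments meet $B$ but do not lie in it;
\item $E_B$ contains those in $I_B$ that belong to no $I_{B'}$ with $B'$ a child of $B$.
\end{itemize}
By locality, $I_B$ is coupled only to $I_B\cup O_B$. In particular, the sets $I_{B'}$ of different children are not coupled to each other.

If $B$ has side $\ell>1$, the set $\Phi_B=E_B\cup O_B$ is the union of the sets $O_{B'}$ of its children. A segment that meets $B'$ and leaves it contains one of the $O(\ell)$ boundary points of $B'$. Hence $|\Phi_B|=\Ot(\ell)$. This also holds for $\ell=1$.

Working from small boxes to large ones, we compute
$$
\mx\Xi_B=\mathcal M[O_B,I_B]\,\mathcal M[I_B,I_B]^{-1}\mathcal M[I_B,O_B].
$$
Pad the matrices of the children with zeros and form $\mx F=\mathcal M[\Phi_B,\Phi_B]-\sum_{B'}\mx\Xi_{B'}$. This is the Schur complement on $\Phi_B$ after the sets $I_{B'}$ have been eliminated. With $E=E_B$ and $O=O_B$,
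$$
\mx\Xi_B=\sum_{B'}\mx\Xi_{B'}[O,O]+\mx F_{OE}\mx F_{EE}^{-1}\mx F_{EO}.
$$
A box costs $\Ot(\ell^\omega)$ operations and $\Ot(\ell^2)$ storage. There are $O(n^2/\ell^2)$ boxes of side $\ell$ and $O(\log n)$ levels, so the totals are $\Ot(n^\omega)$ and $\Ot(n^2)$. The stored blocks $\mx F_{EE}^{-1}$, $\mx F_{EO}$ and $\mx F_{OE}$ determine a block LU factorization of $\mathcal M$. Forward and back substitution give (i).

\emph{The diagonal.} Now work from large boxes to small ones. At the root $O$ is empty. At any other box $\mx Z_{OO}$ is known from the parent, whose set $\Phi$ contains $O$. After the sets $I_{B'}$ have been eliminated, $E$ is coupled only to $E\cup O$. Put $\mx L=\mx F_{EE}^{-1}\mx F_{EO}$ and $\mx L'=\mx F_{OE}\mx F_{EE}^{-1}$. Block inversion gives
$$
\mx Z_{EO}=-\mx L\mx Z_{OO},\qquad
\mx Z_{OE}=-\mx Z_{OO}\mx L',\qquad
\mx Z_{EE}=\mx F_{EE}^{-1}+\mx L\mx Z_{OO}\mx L'.
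$$
This yields $\mx Z[\Phi_B,\Phi_B]$ for every box within the same cost. The two copies of a grid point lie in the same set $E_B$, which proves (ii).

\emph{The submatrix.} Let $S'$ contain both copies of each point of $S$. Repeat the elimination after moving $S'\cap I_B$ from $I_B$ to $O_B$, for every $B$. It remains true that $I_B$ is coupled only to $I_B\cup O_B$, and that $O_{B'}\subseteq\Phi_B$. The size of $\Phi_B$ grows by at most the number $s_B$ of indices moved. On each level $\sum_Bs_B\le|S'|$, so
$$
\sum_Bs_B^\omega\le|S'|^\omega=\Ot(n^\omega).
$$
The cost bound is therefore unchanged. At the root we obtain the Schur complement on $S'$. Its inverse is $\mx Z[S',S']$, which proves (iii).

\emph{Precision.} The matrix $\mx F_{EE}^{-1}$ is a submatrix of $\mathcal M[I_B,I_B]^{-1}$, so it has norm at most $1/\delta$. The same bound holds for all blocks of $\mx Z$, and $\|\mx\Xi_B\|\le\|\mathcal M\|^2/\delta$. Thus all matrices above, and the inverses of those we invert, have one common moderate bound. The vectors in the substitutions are reduced right-hand sides or parts of the solution, so they are moderate too.

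Each computation consists of $O(\log n)$ successive rounds of sums, products and inversions. A round enlarges sufficiently small errors by a moderate factor. It therefore suffices to perform each operation with error $\Gamma^{-c'\log n}$ for a large constant $c'$. A block $\mx G$ is inverted to this accuracy by $\Ot(1)$ Newton steps $\mx X\leftarrow\mx X(2\mx I-\mx G\mx X)$, starting from $\mx G^*$ divided by a moderate upper bound for $\|\mx G\|^2$. The exact iterates have norm at most $\|\mx G^{-1}\|$, so the same argument controls their rounding errors. Hence $\Ot(1)$ bits suffice throughout.
\end{proof}

Next we pass from resolvents to spectral projectors.

\begin{lemma}\label{lem:projector}
Assume (\ref{eq:gap}). Any one eigenvalue $\lambda_j$ can be computed to working accuracy in $\Ot(n^\omega)$ operations. For any set $J$ of consecutive indices, of any length, conclusions (i)--(iii) of Lemma~\ref{lem:resolvent} hold for $\mx\Pi_J$ and for $\mx H\mx\Pi_J$.
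\end{lemma}

\begin{proof}
Let $\eta$ be small, with $1/\eta$ moderate. Put $h=1/\log(1/\eta)$ and $q_0=\lceil2/h^2\rceil$, and define the odd function
$$
s(x)=\frac h\pi\sum_{|q|\le q_0}e^{qh}\Big(\frac1{x-\mathrm ie^{qh}}+\frac1{x+\mathrm ie^{qh}}\Big).
$$
For $x=e^u$ this equals $(h/\pi)\sum_{|q|\le q_0}\operatorname{sech}(qh-u)$. By Poisson summation, the same expression summed over all integers $q$ equals
$$
1+2\sum_{l\ge1}\operatorname{sech}(\pi^2l/h)\cos(2\pi lu/h)=1+O(\eta).
$$
The omitted terms are positive and add up to $O(e^{|u|-q_0h})$. It follows that $|s|\le1+O(\eta)$ on the real line, and that $s(x)=\operatorname{sign}(x)+O(\eta)$ for $\eta\le|x|\le4$.

For $t\in[-1,3]$ let $\mx\Theta_t=\frac12(\mx I+s(\mx H-t\mx I))$. This is a combination, with moderate coefficients, of $\mx I$ and $\Ot(1)$ resolvents covered by Lemma~\ref{lem:resolvent}. In particular we can compute its trace. If $\eta$ is small enough, the computed trace $\nu(t)$ satisfies
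$$
\#\{l:\lambda_l\ge t+\eta\}-\tfrac14\le\nu(t)\le\#\{l:\lambda_l>t-\eta\}+\tfrac14 .
$$
Thus $\nu(t)\ge j-\frac12$ implies $\lambda_j>t-\eta$, and $\nu(t)<j-\frac12$ implies $\lambda_j<t+\eta$. Bisection on $[0,2]$ finds a value $\widetilde\lambda_j$ within $2\eta$ of $\lambda_j$ in $O(\log\Gamma)$ steps.

Take $\eta\le\gamma/8$, and set $t_j=\widetilde\lambda_j-\gamma/2$ and $t_0=3$. Exactly $j$ eigenvalues exceed $t_j$, and all eigenvalues are at distance at least $\gamma/4$ from it. For $J=\{a,\dots,b\}$ we obtain
$$
\mx\Pi_J=\mx\Theta_{t_b}-\mx\Theta_{t_{a-1}}+O(\eta).
$$
Lemma~\ref{lem:resolvent} now gives the claims for $\mx\Pi_J$. Those for $\mx H\mx\Pi_J$ follow from the identity $\mx H(\mx H-z\mx I)^{-1}=\mx I+z(\mx H-z\mx I)^{-1}$.
\end{proof}

The last step separates the individual eigenvectors in a window.

\begin{lemma}\label{lem:window}
Assume (\ref{eq:gap}). Let $J$ consist of at most $n$ consecutive indices, with $\lambda_j\ge\gamma$ for $j\in J$. With probability at least $1-3n^{-5}$, one can find in $\Ot(n^\omega)$ operations a set $S$ of $O(n\log n)$ grid points and, to working accuracy, $\mx\Lambda_J$ and a moderate matrix $\mx X$ such that
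\begin{equation}\label{eq:window}
\mx W_J=\mx\Pi_J\mx I_S\mx X
\end{equation}
for some choice of signs of the eigenvectors.
\end{lemma}

\begin{proof}
Let $\mx w_i^T$ be row $i$ of $\mx W_J$, so that $\|\mx w_i\|^2=(\mx\Pi_J)_{ii}$. Lemma~\ref{lem:projector} gives numbers $l_i$ within $1/N$ of these values. Include $i$ in $S$, independently, with probability
$$
\pi_i=\min\{1,\;48(l_i+2/N)\log n\},
$$
rounded up to working accuracy. Then $\pi_i\ge1/N$ and $\sum_i\pi_i=O(n\log n)$. By the scalar Chernoff bound, $|S|=O(n\log n)$ except with probability $n^{-5}$.

Apply (F2) to $\sum_{i\in S}\mx w_i\mx w_i^T/\pi_i$. A summand with $\pi_i<1$ has norm at most $1/(48\log n)$. A summand with $\pi_i=1$ is deterministic and can be split into pieces that obey this bound. So the sum is $\succeq\frac12\mx I$ except with probability $n^{-5}$. In that case the sampled rows $\mx Y=\mx I_S^T\mx W_J$ satisfy
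\begin{equation}\label{eq:sample}
\frac1{2N}\mx I\preceq\mx Y^T\mx Y\preceq\mx I .
\end{equation}

We do not know $\mx Y$, but Lemma~\ref{lem:projector} supplies
$$
\mx G_0=\mx\Pi_J[S,S]=\mx Y\mx Y^T,\qquad
\mx G_1=(\mx H\mx\Pi_J)[S,S]=\mx Y\mx\Lambda_J\mx Y^T .
$$
Let $\mx P=(\mx G_0^\dagger)^{1/2}$. The matrix $\mx O=\mx P\mx Y$ has orthonormal columns, and $\mx P\mx G_1\mx P=\mx O\mx\Lambda_J\mx O^T$. Diagonalizing $\mx P\mx G_1\mx P$ therefore gives $\mx\Lambda_J$ and, up to column signs, $\mx O$. Put $\mx X=\mx P\mx O=\mx Y(\mx Y^T\mx Y)^{-1}$. Then
$$
\mx\Pi_J\mx I_S\mx X=\mx W_J\mx Y^T\mx X=\mx W_J,\qquad \|\mx X\|\le\sqrt{2N}.
$$

It remains to check sensitivity. By (\ref{eq:sample}), $\mx P=\phi(\mx G_0)$, where $\phi(x)=x^{-1/2}$ for $x\ge1/(2N)$, $\phi(x)=0$ for $x\le0$, and $\phi$ is linear in between. This function has a moderate Lipschitz constant, and the same constant applies to Hermitian matrices in the Frobenius norm. Hence (F3) gives $\mx P$ to working accuracy.

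The nonzero eigenvalues of $\mx P\mx G_1\mx P$ are at distance at least $\gamma$ from each other and from zero. A second use of (F3) therefore gives them and their eigenvectors to working accuracy, once each vector has been scaled by a phase that makes its largest entry real. With $O(\log n)$ repetitions, the two uses of (F3) fail with total probability at most $n^{-5}$.
\end{proof}

\subsection{Approximation Quality}\label{ssec:quality}
We now show that the windows fit together into the SVD of one matrix close to $\mx K$.

\begin{theorem}\label{thm:main}
Let $\mx K$ be a blurring matrix (\ref{eq:kron}) with $\|\mx K\|\le1$, and let $0<\eps<1$. There is a randomized algorithm that implicitly fixes a real matrix $\mx K'$, finds its rank $N'$, and performs any one of the tasks below for a given $k\le N'$. With probability at least $1-1/n$ we have $\|\mx K-\mx K'\|\le\eps$, and the stated conclusion holds for a compact SVD $\mx K'=\mx U'\mx\Sigma'\mx V'^T$.
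\begin{itemize}
\item[(a)] Let $J$ be any set of $k$ consecutive indices in $\{1,\dots,N'\}$. In $\Ot(n^\omega+n^{\omega-1}k)$ bit operations the algorithm computes $\mx\Sigma'_J$ to within $\eps$, and a representation of $\mx U'_J$ and $\mx V'_J$ with $\Ot(n^2+nk)$ bits. Either matrix or its transpose can then be applied to a vector $\mx y$, with error at most $\eps\|\mx y\|$, in $\Ot(n^2+nk)$ operations.
\item[(b)] It writes out $\mx U'_J$, $\mx\Sigma'_J$ and $\mx V'_J$, each to within $\eps$ in norm, in $\Ot(n^\omega+n^2k)$ bit operations.
\item[(c)] In $\Ot(n^\omega)$ bit operations it computes a representation, with $\Ot(n^2)$ bits, of $\mx V'_k(\mx\Sigma'_k)^{-1}\mx U_k'^T$. This can be applied to any $\mx d$, with error at most $\eps\|\mx d\|$, in $\Ot(n^2)$ operations.
\end{itemize}
\end{theorem}

The singular values of $\mx K$ and $\mx K'$ differ by at most $\eps$. In particular, the restriction $k\le N'$ excludes only singular values of $\mx K$ that are at most $\eps$.

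\begin{proof}
We work in the sine basis and assume (\ref{eq:gap}). The approximations $\widetilde\lambda_j$ of Lemma~\ref{lem:projector} have error at most $\gamma/4$, so they decrease with $j$. A binary search finds the number $N'$ of them that exceed $\eps^2/8$. Then
$$
\lambda_j\ge\eps^2/16\quad(j\le N'),\qquad \lambda_j\le\eps^2/4\quad(j>N').
$$
Let $\mx V'$ hold the first $N'$ eigenvectors of $\mx H$, and let $\mx V'_0$ hold the others. Put
$$
\mx\Sigma'=\dg(\sqrt{\lambda_1},\dots,\sqrt{\lambda_{N'}}),\qquad
\overline{\mx U}=\Kh\mx V'(\mx\Sigma')^{-1}.
$$
Since $\Kh^T\Kh=\mx H-\mx\Delta$,
$$
\|\overline{\mx U}^T\overline{\mx U}-\mx I\|
=\|(\mx\Sigma')^{-1}\mx V'^T\mx\Delta\mx V'(\mx\Sigma')^{-1}\|
\le\frac{16\beta}{\eps^2}=\frac{\eps^2}8 .
$$
The polar factor $\mx U'$ of $\overline{\mx U}$ therefore has orthonormal columns and satisfies
\begin{equation}\label{eq:polar}
\|\mx U'-\overline{\mx U}\|\le\eps^2/8 .
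\end{equation}
Define $\mx K'=\mx U'\mx\Sigma'\mx V'^T$. Changing the sign of an eigenvector changes the same column of $\mx U'$ and leaves $\mx K'$ fixed. Because $\mx\Delta\succeq0$, we have $\|\Kh\mx V'_0\|\le\eps/2$. Hence
$$
\|\Kh-\mx K'\|\le\|\overline{\mx U}-\mx U'\|\,\|\mx\Sigma'\|+\|\Kh\mx V'_0\|
\le\sqrt2\,\eps^2/8+\eps/2<\eps .
$$

For (a), divide $J$ into $\lceil k/n\rceil\le n$ windows and apply Lemma~\ref{lem:window} to each. A window costs $\Ot(n^\omega)$ operations. Its projector, its set $S$ and its matrix $\mx X$ occupy $\Ot(n^2)$ bits, and (\ref{eq:window}) or its transpose is applied in $\Ot(n^2)$ operations. In place of $\mx U'_J$ we apply $\overline{\mx U}_J$. This needs one more product with $\Kh$ or its transpose, which costs $\Ot(n^2)$ by Lemma~\ref{lem:local}, and (\ref{eq:polar}) bounds the error. The total failure probability is at most $1/(10n)+3n^{-4}<1/n$.

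For (b), each singular vector involves only one window and is written out in $\Ot(n^2)$ operations. The columns of $\overline{\mx U}_J$ and $\mx V'_J$ are obtained to working accuracy, hence so are the matrices. Also $n^{\omega-1}k\le n^2k$.

For (c), let $J=\{1,\dots,k\}$ and apply
$$
\operatorname{Re}\big[(\mx H-\mathrm i\eta\mx I)^{-1}\big]\,\mx\Pi_J\,\Kh^T
$$
using Lemmas~\ref{lem:resolvent} and~\ref{lem:projector}. We have $|\lambda/(\lambda^2+\eta^2)-1/\lambda|\le\eta^2/\lambda^3$. So, for a suitable moderate $1/\eta$, this operator equals $\mx V'_k(\mx\Sigma'_k)^{-1}\overline{\mx U}_k^T$ to working accuracy. By (\ref{eq:polar}), replacing $\overline{\mx U}_k$ by $\mx U'_k$ changes it by at most $(4/\eps)(\eps^2/8)=\eps/2$.
\end{proof}

The error measures in \cite{GMN} compare with the TSVD of $\mx K$ itself. That comparison needs a gap at the truncation index, but the gap enters the running time only through its logarithm.

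\begin{corollary}\label{cor:forward}
In Theorem~\ref{thm:main}, suppose $\sigma_k(\mx K)-\sigma_{k+1}(\mx K)\ge g\ge2\eps$, where $\sigma_{N+1}=0$. On the event of success, $k\le N'$ and
$$
\|\mx U_k\mx U_k^T-\mx U'_k\mx U_k'^T\|\le2\eps/g,\qquad
\|\mx V_k\mx V_k^T-\mx V'_k\mx V_k'^T\|\le2\eps/g .
$$
The solution computed in (c) is within $11\eps g^{-3}\|\mx d\|$ of (\ref{eq:tsvd}).
\end{corollary}

\begin{proof}
Weyl's inequality gives $\sigma_k(\mx K')-\sigma_{k+1}(\mx K)\ge g/2$, so $k\le N'$. Wedin's $\sin\Theta$ theorem \cite{Wedin72} bounds both projector differences by $\|\mx K-\mx K'\|$ divided by this separation. Since $g\le1$, the truncations $\mx K_k=\mx K\mx V_k\mx V_k^T$ and $\mx K'_k=\mx K'\mx V'_k\mx V_k'^T$ differ by at most $3\eps/g$. They have the same rank, so \cite{Wedin73} gives
$$
\|\mx K_k^\dagger-(\mx K'_k)^\dagger\|
\le\tfrac{1+\sqrt5}2\,\|\mx K_k^\dagger\|\,\|(\mx K'_k)^\dagger\|\,\|\mx K_k-\mx K'_k\|
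\le10\eps/g^3 .
$$
Adding the error in (c) completes the proof.
\end{proof}

\section{Hardness Results}\label{sec:hard}
Our algorithm solves about $k/n$ dense eigenvalue problems of order about $n$. In this section we show that a single blurring matrix can contain that many dense problems, although its PSF has only $O(n^2)$ entries. Here $\Ot$ hides powers of $\log n$.

\begin{theorem}\label{thm:hard}
Let $n=6m+1$. For each problem below, one can construct in $\Ot(m^2)$ bit operations at most two positive PSFs of size $(2n-1)\times(2n-1)$ with the following property. The answer can be read in $\Ot(k)$ operations from the $k$ largest singular values, known to accuracy $n^{-O(1)}$, of the corresponding blurring matrices with zero boundary conditions.
\begin{itemize}
\item[(a)] Find the singular values of a $2m\times2m$ matrix with entries in $[-1,1]$ to accuracy $m^{-c}$, for a fixed $c$. Here $k=8m+1$.
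\item[(b)] Given a graph with $m$ vertices, of which $t$ are marked, decide for each marked vertex whether it lies in a $4$-clique. Here $k\le8mt+1$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Two kinds of blur.} Let $\zeta=e^{2\pi\mathrm i/n}$, and let $\mx f_\xi=n^{-1/2}(\zeta^{j\xi})_{j=0}^{n-1}$ for $-3m\le\xi\le3m$. Suppose $g$ is a real function with $g(-\xi,-\eta)=g(\xi,\eta)$. Let $\mx C_g$ be the real symmetric two-level circulant matrix with eigenvalue $g(\xi,\eta)$ on $\mx f_\xi\otimes\mx f_\eta$. Its entries are $c_g(a,b)$, where $(a,b)$ is the difference of the pixel positions.

With $\mx D=\dg(0,\dots,n-1)$, form the double commutator
$$
\mx T_g=\big[\mx D\otimes\mx I,\,[\mx I\otimes\mx D,\,\mx C_g]\big].
$$
It has entries $ab\,c_g(a,b)$. Both matrices are therefore symmetric blurring matrices with zero boundary conditions. Expanding the commutators shows that the entry of $\mx T_g$ between the frequencies $(\xi,\eta)$ and $(\xi',\eta')$ is
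\begin{equation}\label{eq:entry}
\chi(\xi,\xi')\,\chi(\eta,\eta')\,\big[g(\xi,\eta)-g(\xi,\eta')-g(\xi',\eta)+g(\xi',\eta')\big],
\end{equation}
where $\chi(\xi,\xi')=\mx f_\xi^*\mx D\mx f_{\xi'}$. For $\xi\ne\xi'$ we have $\chi(\xi,\xi')=1/(\zeta^{\xi'-\xi}-1)$, which has modulus at least $1/2$.

\emph{Isolating submatrices.} Let $P=\{1,\dots,2m\}$. Take a real matrix $\mx G$ of order $2m$ with entries in $[-4,4]$, and subsets $P_1,\dots,P_t$ of $P$, where $t\le m$. Put $g(\xi,\eta)=g(-\xi,-\eta)=G_{\xi\eta}$ for $\xi,\eta\in P$, and $g=0$ elsewhere. For $1\le v\le t$ let
$$
v^*=2m+v,\qquad \Omega_v=(P_v\times\{v^*\})\cup(\{v^*\}\times P_v).
$$
The sets $\pm\Omega_v$ are pairwise disjoint. Let $g_0$ equal $v$ on $\pm\Omega_v$, $n^3$ at the origin, and zero elsewhere. Define
$$
\mx K=\mx C_{g_0}+\delta\mx T_g,\qquad 0<\delta\le1/(64n^2).
$$
We have $\|\mx T_g\|\le16n^2$, so $\|\delta\mx T_g\|\le1/4$. Every entry of $\mx C_{g_0}$ is at least $n-t$, so the PSF of $\mx K$ is positive.

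The function $g$ vanishes when one of its arguments is $\pm v^*$, and when its arguments have opposite signs. By (\ref{eq:entry}), the compression of $\mx T_g$ to the frequencies $\Omega_v\cup-\Omega_v$ is the direct sum of
$$
\begin{bmatrix}0&\mx B_v\\ \mx B_v^*&0\end{bmatrix},\qquad
(\mx B_v)_{\xi\eta}=-\chi(\xi,v^*)\,G_{\xi\eta}\,\chi(v^*,\eta)\quad(\xi,\eta\in P_v),
$$
and its complex conjugate. Denote the eigenvalues of this compression by $\mu_{vj}$.

Deleting the off-diagonal blocks $\mx E$ and $\mx E^*$ of a Hermitian $2\times2$ block matrix moves its ordered eigenvalues by at most $\|\mx E\|^2$ divided by the distance between the spectra of the diagonal blocks \cite{LiLi}. Split $\mx K$ into the frequencies $\pm\Omega_v$ and the rest. That distance is at least $1/2$, so the eigenvalues of $\mx K$ within $1/4$ of $v$ are
$$
v+\delta\mu_{vj}+O(\delta^2n^4).
$$
Apart from these clusters and one eigenvalue near $n^3$, all eigenvalues have modulus at most $1/4$. Thus the largest $k=1+4\sum_v|P_v|\le8mt+1$ singular values, known to within $\delta^2$, give every $\mu_{vj}$ to within $O(\delta n^4)$.

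Taking $\delta$ to be a large negative power of $n$ gives any prescribed inverse polynomial accuracy. The PSF is computed to $O(\log n)$ bits by fast Fourier transforms. Dividing it by $2n^3$ makes $\|\mx K\|\le1$.

\emph{Problem (a).} Let $\mx M$ be the input. Take $t=1$, $P_1=P$ and
$$
G_{\xi\eta}=M_{\xi\eta}/|\chi(\xi,1^*)\chi(1^*,\eta)|.
$$
Then $\mx B_1$ is $\mx M$ multiplied on both sides by unitary diagonal matrices. The numbers $\mu_{1j}$ are $\pm\sigma_i(\mx M)$, each taken twice.

\emph{Problem (b).} Number the marked vertices $1,\dots,t$, and let $\mx A$ be the adjacency matrix. Regard $P$ as two copies of the vertex set, and let $P_v$ contain both copies of every neighbor of $v$. Use the construction twice, with
$$
\mx G=\begin{bmatrix}\mx A&\pm\mx I\\ \mx A&\mx A\end{bmatrix}.
$$
For each sign,
$$
\sum_j\mu_{vj}^4=4\trace\big((\mx B_v\mx B_v^*)^2\big)
=4\sum_{\xi,\xi',\eta,\eta'\in P_v}w\;G_{\xi\eta}G_{\xi'\eta}G_{\xi'\eta'}G_{\xi\eta'},
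$$
where $w=|\chi(\xi,v^*)\chi(\xi',v^*)\chi(v^*,\eta)\chi(v^*,\eta')|^2\ge2^{-8}$.

A term depends on the sign only if it has an odd number of factors from the upper right block. This happens exactly when one of $\xi,\xi'$ lies in each half of $P$, and likewise for $\eta,\eta'$. Such a term has the form $\pm w\,A_{ab}A_{cb}A_{ca'}I_{aa'}$, where $a,a',b,c$ are neighbors of $v$. It is nonzero exactly when $a=a'$ and $\{v,a,b,c\}$ is a clique.

The difference between the two sums of fourth powers is therefore zero if $v$ lies in no $4$-clique, and at least $1/8$ otherwise. Since $|\mu_{vj}|\le16n^2$, inverse polynomial accuracy distinguishes the two cases.
\end{proof}

Part (a) shows that the bound $\Ot(n^\omega)$ for $O(n)$ singular values cannot be improved without the same improvement for general dense matrices. Part (b) covers larger $k$.

\begin{corollary}\label{cor:hard}
Fix $1<a\le2$ and $\theta>0$. Suppose that, for every constant $c$, the $k=\lceil n^a\rceil$ largest singular values of the matrices in Theorem~\ref{thm:hard} can be computed to accuracy $n^{-c}$ in time $O((nk)^{1-\theta})$. Then $4$-cliques in graphs with $m$ vertices can be detected in time $O(m^{3-\theta'})$ for some $\theta'>0$. The same holds with randomized algorithms on both sides.
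\end{corollary}

\begin{proof}
Mark the vertices in groups of $t=\Theta(m^{a-1})$, chosen so that $t\le m$ and $8mt+1\le k$. There are $O(m^{2-a})$ groups, and each costs $\Ot(m^2+m^{(1+a)(1-\theta)})$. The total is $\Ot(m^{4-a}+m^{3-(1+a)\theta})$. For a randomized algorithm, take medians over $O(\log m)$ runs.
\end{proof}

The classical bound for detecting $4$-cliques is $O(m^{\omega+1})$ \cite{NP}, which has the same exponent as our bound for all singular values. Rectangular matrix multiplication improves it \cite{EG}, but not below $m^3$, and we know of no truly subcubic algorithm. If none exists, then listing the singular values of a blur is polynomially harder than computing the filtered solution in Theorem~\ref{thm:main}(c).

\section{Related Work}\label{sec:related}
We first compare with other ways of computing the TSVD of a blur, and then give the sources of our tools.

\subsection{Kronecker Approximations}
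Kronecker sum decompositions go back to Van Loan and Pitsianis \cite{VLP}, and Kamm and Nagy \cite{KN} used them for approximate SVDs of blurs. The closest predecessor of this paper is \cite{GMN}, from which we take the problem and the budget for time and storage. Recent work studies bounds on the Kronecker rank \cite{FEK} and Kronecker approximations of covariance matrices \cite{SC}. In contrast to these approaches, Lemma~\ref{lem:collapse} keeps every term of the sum and uses only the structure that the factors share.

\subsection{Krylov and Structured Eigenvalue Methods}
Block Krylov iteration gives a rank $k$ approximation whose error is within a factor $1+\eps$ of the best after $O(\eps^{-1/2}\log N)$ block products \cite{MM}. With fast convolution each block product costs $\Ot(n^2k)$, before orthogonalization. In exact arithmetic, running the Lanczos process to completion takes $\Ot(n^4)$ operations. Dense diagonalization takes $\Ot(n^{2\omega})$ bit operations \cite{BGKS}.

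Vogel, Xia, Cauley and Balakrishnan \cite{VXCB} diagonalize symmetric matrices of hierarchical off-diagonal rank $\rho$ in about $\rho^2N$ floating point operations, up to logarithmic factors. This is nearly linear for one-level Toeplitz matrices. For two-dimensional blurs $\rho$ is of order $n$, which again gives about $n^4$. We know of no earlier algorithm for general two-dimensional blurs that attains the bounds of Theorem~\ref{thm:main}(a) or (b) with polylogarithmic dependence on the accuracy.

\subsection{Sources of the Techniques}
The passage from Toeplitz-plus-Hankel to Cauchy-like matrices is classical; see Gohberg, Kailath and Olshevsky \cite{GKO}. Martinsson, Rokhlin and Tygert \cite{MRT} used low rank structure in the frequency domain to invert one-level Toeplitz matrices. The expansion in Lemma~\ref{lem:local} is that of the fast multipole method \cite{GR}.

Lemma~\ref{lem:resolvent} combines sparse embedding of rank structured matrices \cite{CDGLP}, nested dissection \cite{George,LRT} and selected inversion \cite{ET}. The function $s$ is a sinc quadrature \cite{Stenger}. Obtaining eigenvalues from small projections of resolvents is the idea of Sakurai and Sugiura \cite{SS}. Diagonals and selected columns of spectral projectors are used in electronic structure calculations \cite{LLYCE,DLY}, and Banks et al.\ \cite{BGKS} use random perturbation to create eigenvalue gaps. Our use of these tools rests on matching the size of a window to the size of the largest separator, so that all sampled frequencies can be carried through one elimination.

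Musco et al.\ \cite{MNSUW} reduced triangle detection to spectral sums of general matrices. Theorem~\ref{thm:hard}(b) also counts subgraphs by traces, but it places many dense instances inside one two-level Toeplitz matrix.

\section{Concluding Remarks}
For two-dimensional blurs with the standard boundary conditions, a TSVD with any prescribed backward error can be computed by a randomized algorithm within the time and storage of a Kronecker approximation, up to powers of $\log(n/\eps)$. For $k=n^a$ with $1<a\le2$, the cost of the $k$ leading singular values is at most $\Ot(n^{\omega-1}k)$. It is at least $(nk)^{1-o(1)}$ unless $4$-cliques can be detected in truly subcubic time. The recently announced bound of $9/4$ on the exponent of matrix multiplication \cite{OAI} would leave a factor of $n^{1/4+o(1)}$ between the two.

The constants and logarithmic factors in our analysis are large, and we make no claim that the algorithm is faster than that of \cite{GMN} at current image sizes. The reductions use PSFs of full support, so they leave open whether narrow PSFs admit a faster SVD.

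\end{document}
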